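# ON THE OPTIMALITY OF ONLINE MULTIPLE MIRROR DESCENT: TIGHT DYNAMIC REGRET ON THE SIMPLEX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a learner that tracks the minimizers of strongly convex costs with $M$ gradient queries per round. The dynamic regret of Online Multiple Mirror Descent (OMMD) has been bounded in terms of the path length, the squared path length, and the sum squared gradients. That guarantee needs a smooth regularization function and a condition number below two, which confines it to nearly Euclidean geometry. We prove bounds in all three quantities for every condition number $\kappa$ and every $M\ge1$. They cover costs that are only $L$-smooth and $L/\kappa$-strongly convex *relative to the entropy*. We then prove a lower bound for all randomized first-order learners. On the $d$-dimensional simplex with coordinates at least $d^{-2}$, for interior minimizers with path length $C$ and squared Hellinger path length $S$, the minimax dynamic regret is
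$$\Theta\Big(L\min\Big\{T\log d,\ \ C\log^2 d,\ \ \sqrt{TS}\log^2 d,\ \ \frac{\kappa}{M}\,S\log^2 d\Big\}\Big)$$
whenever $100M\log d\le\kappa\le d^{1/100}$ and $C,S\ge5$. OMMD attains this rate without knowing $T$, $C$, $S$, or $\kappa$. It is also optimal when $M\ge4\kappa\log\log d$, where the rate becomes $\Theta(L\log d\cdot\min\{T,C,S\})$.

## 1 INTRODUCTION

In online convex optimization, a learner commits to a decision $x_t$ in a convex set $\mathcal X$ and only afterwards gains access to the cost $f_t$. When the environment drifts, a natural benchmark is the sequence of minimizers $x_t^*=\operatorname{argmin}_{x\in\mathcal X}f_t(x)$. This leads to the *dynamic* regret
$$\mathrm{Reg}_T^d=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(x_t^*).$$
We bound it using the *path length*, the *squared path length*, and the *sum squared gradients*:
$$C_T=\sum_{t=1}^T\|x_t^*-x_{t-1}^*\|,\qquad S_T=\sum_{t=1}^T\rho(x_t^*,x_{t-1}^*)^2,\qquad G_T=\sum_{t=1}^T\|\nabla f_t(x_t)\|_*^2. \tag{1}$$
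Here $x_0^*$ is a given starting point and $\rho$ is a metric. In the works discussed next, $\rho$ comes from the norm.

For smooth and strongly convex costs, gradient descent has regret $O(C_T)$ (Mokhtari et al., 2016). With several steps per round and interior minimizers, the bound becomes $O(\min(C_T,S_T))$ (Zhang et al., 2017). The paper *On the Dynamic Regret of Online Multiple Mirror Descent*, hereafter the OMMD paper, carries this approach over to mirror descent (see also Eshraghi & Liang, 2022a). Its main result is a bound of $O(\min(C_T,S_T,G_T))$.

That result says little about the simplex with the entropy, which is the setting of its experiments. It requires a step size $\frac1{2\lambda}<\alpha\le\frac1L$, where $L$ is the smoothness constant in a norm and $\lambda$ is the strong convexity constant relative to the regularization function. If the coordinates may be as small as $d^{-2}$, then $L/\lambda=\Omega(d^2)$ for every admissible cost, so no such step size exists. The squared path length bound still applies on its own, but it asks for $\Omega(d^2\log d)$ queries per round.

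In this work, we determine what $M$ queries per round can achieve in this geometry.

- **Upper bounds.** We bound the regret of OMMD for every condition number and every $M\ge1$. Our conditions cover the setting of the OMMD paper. They also cover all costs that are smooth and strongly convex relative to the entropy, with only logarithmic dependence on the dimension.
- **Lower bounds.** We show that on the simplex no randomized first-order learner does better, over a wide range of parameters. The bounds match up to absolute constants, including the factors $\kappa/M$ and $\log^2d$.

## 2 ONLINE MULTIPLE MIRROR DESCENT

This section gives our conditions, verifies them in two settings, and recalls the algorithm.

### 2.1 PRELIMINARIES

The set $\mathcal X\subset\mathbb R^d$ is convex and compact. The costs and the regularization function $r$ are continuously differentiable on $\mathcal X$, and $r$ is 1-strongly convex in a norm $\|\cdot\|$. Further notation is collected in App. A.

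*Definition 1*: The Bregman divergence of $f$ is $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

*Definition 2* (Bauschke et al., 2017; Lu et al., 2018): A function $f$ is $L$-smooth and $\lambda$-strongly convex relative to $r$ if
$$\lambda D_r(x,y)\le D_f(x,y)\le LD_r(x,y),\qquad\forall x,y\in\mathcal X. \tag{2}$$

All costs satisfy equation 2 with $\lambda>0$. We write
$$\kappa=L/\lambda,\qquad n=1+\kappa/M.$$
The upper bounds use a metric $\rho$ and constants $K,\mu,\gamma$ such that, for all $x,y,z\in\mathcal X$ and every cost $f$:

- **(A1)** $\frac14\|x-y\|^2\le\rho(x,y)^2\le D_r(x,y)$.
- **(A2)** $|D_r(x,z)-D_r(y,z)|\le K\|x-y\|$ and $\big|\sqrt{D_r(x,z)}-\sqrt{D_r(y,z)}\big|\le\sqrt\mu\,\rho(x,y)$.
- **(A3)** $D_f(x,z)\le\gamma\big(D_f(y,z)+D_f(z,x)+LD_r(y,x)\big)$.

The first half of (A2) is the Lipschitz condition of the OMMD paper. In both settings below, the remaining conditions hold automatically.

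**Proposition 1**

*(a) Suppose, as in the OMMD paper, that $r$ is $L_r$-smooth in the norm, the costs are $L$-smooth in the norm, and the first half of (A2) holds. Then (A1)–(A3) hold with $\rho(x,y)=\|x-y\|/\sqrt2$, $\mu=L_r^2$, and $\gamma=2$.*

*(b) Let $\mathcal X=\mathcal X_\varepsilon=\{x:\sum_ix_i=1,\ x_i\ge\varepsilon\}$ with $0<\varepsilon\le\frac1{2d}$. Let $r(x)=\sum_i(x_i\log x_i-x_i)$ and $\ell=\log(1/\varepsilon)$. For all costs satisfying equation 2, (A1)–(A3) hold with the $\ell_1$-norm, the Hellinger metric $\rho(x,y)=\|\sqrt x-\sqrt y\|_2$, and*
$$K=\ell,\qquad\mu=2+\ell,\qquad\gamma=52(1+\ell).$$

Proposition 1 is proved in App. B.

### 2.2 ONLINE CONVEX OPTIMIZATION WITH OMMD

In each round the learner submits $x_t\in\mathcal X$ and then makes $M$ adaptive queries in $\mathcal X$. Each query returns the value and gradient of $f_t$. We run OMMD with step size $1/(2L)$.

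---

**Algorithm 1** Online Multiple Mirror Descent

**Input:** starting point $x_1=x_0^*$; constant $L$; number of steps $M$.

For $t=1,2,\ldots,T$:

1. Submit $x_t$ and set $y_t^1=x_t$.
2. For $i=1,\ldots,M$, set $y_t^{i+1}=\operatorname{argmin}_{y\in\mathcal X}\{\langle\nabla f_t(y_t^i),y\rangle+2LD_r(y,y_t^i)\}$.
3. Set $x_{t+1}=y_t^{M+1}$.

---

The effect of minimizers on the boundary is captured by
$$E_T=\sum_{t=1}^T\langle\nabla f_t(x_t^*),x_t-x_t^*\rangle,\qquad\text{so that}\qquad\mathrm{Reg}_T^d=E_T+\sum_{t=1}^TD_{f_t}(x_t,x_t^*). \tag{3}$$
If the minimizers lie in the relative interior of $\mathcal X$, then $E_T=0$.

## 3 THEORETICAL RESULTS

We start with a single step. The first inequality below is the usual contraction under relative smoothness (Lu et al., 2018). The second charges the loss *before* the step to the progress that the step makes.

**Lemma 2** *Let $f$ satisfy equation 2 and (A3), let $u$ be its minimizer, and let $x^+$ be the result of one step from $x$. Then $\Delta=D_r(u,x)-D_r(u,x^+)$ satisfies*
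$$\Delta\ge\frac{D_r(u,x)}{2\kappa}\qquad\text{and}\qquad D_f(x,u)\le2\gamma L\Delta.$$

Lemma 2 is proved in App. C.

**Theorem 3** *Under equation 2 and (A1)–(A3), for every $\kappa\ge1$ and $M\ge1$, OMMD satisfies*
$$\mathrm{Reg}_T^d\le E_T+4\gamma L\sum_{t=1}^T\min\Big\{K\|x_t^*-x_{t-1}^*\|,\ 4\mu n\,\rho(x_t^*,x_{t-1}^*)^2\Big\}.$$
*It also satisfies $\mathrm{Reg}_T^d\le G_T/(2\lambda)$.*

The proof is given in App. D.

*Remark 1.* For interior minimizers, Theorem 3 and Proposition 1(a) give the $O(\min(C_T,S_T,G_T))$ bound of the OMMD paper without its restrictions on $\kappa$ and $M$. The choice between the two path lengths is now made separately in each round. The $G_T$ bound is the standard gradient domination inequality, and its coefficient never exceeds the earlier $\alpha^2\lambda/(4\alpha\lambda-2)$.

The next theorem is sharper for large $M$, and it also controls $E_T$.

**Theorem 4** *Under the same conditions, let $\omega=1+\sqrt\mu/(e^{M/(4\kappa)}-1)$. Then*
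$$\mathrm{Reg}_T^d\le E_T+L\mu\omega^2S_T,\qquad E_T\le2\omega\Big(S_T\sum_{t=1}^T\|\nabla f_t(x_t^*)\|_*^2\Big)^{1/2}.$$

The proof is given in App. E.

*Remark 2.* Some boundary term is unavoidable. Take $\mathcal X=[-1,1]$, $r(x)=x^2/2$, and $f_t(x)=x^2/2\pm Ax$ with independent uniform signs and $A\ge1$. Then $L=\lambda=L_r=1$, $K=2$, and $C_T\le2T$, but every learner has expected regret at least $(A-\frac12)T$. Theorem 2 of the OMMD paper has no boundary term, so it needs an additional hypothesis such as interior minimizers. Its proof applies the Lipschitz condition at an unprojected point, which can lie outside $\mathcal X$.

We now turn to optimality. Consider the setting of Proposition 1(b) with $\varepsilon=d^{-2}$ and $x_0^*$ uniform. Define
$$\mathcal R(T,C,S)=\inf_{\text{learners}}\ \sup_{f_1,\ldots,f_T}\ \mathbb E\,\mathrm{Reg}_T^d.$$
The infimum is over randomized learners with $M$ queries per round, which may know all the parameters. The supremum is over fixed sequences that satisfy equation 2, have minimizers in the relative interior, and obey $C_T\le C$ and $S_T\le S$. Put
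$$\sigma=\log d,\qquad\Psi=\min\{C,\ \sqrt{TS},\ nS\}.$$

**Theorem 5** *There are absolute constants $c>0$ and $d_0$ such that the following hold for all $d\ge d_0$, $T,M\ge1$, and $C,S\ge5$.*

*(a) For every $\kappa\ge1$, $\ \mathcal R(T,C,S)\ge cL\sigma\min\{T,C,S\}$.*

*(b) If $100\sigma\le\kappa\le d^{1/100}$, then $\ \mathcal R(T,C,S)\ge cL\sigma\min\{T,\ \min(n,\sigma)\Psi\}$.*

The proof is given in App. F. The hard costs contain two components. One hides the minimizer during a phase of order $\kappa$ queries, while the minimizer moves slowly to a location that will be hidden in the next phase. The other places a penalty on fresh random coordinates in every round. The minimizer avoids the penalized coordinates, but the learner cannot predict them.

To compare with the upper bounds, note that on this set one round contributes at most $LD_r(x_t,x_t^*)\le2L\sigma$ to the regret. Moreover, $S_T\le C_T\le2\sqrt{TS_T}$. Theorem 3 therefore gives regret $O(L\sigma\min\{T,\sigma\Psi\})$ for every $M$. If $M\ge4\kappa\log\sigma$ and $d$ is large, then $\omega\le2$ in Theorem 4. Together with Theorem 5, this proves our main result.

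**Corollary 6** *Let $d\ge d_0$ and $C,S\ge5$. The following hold with absolute constants, and OMMD attains both rates.*

*(i) If $100M\log d\le\kappa\le d^{1/100}$, then*
$$\mathcal R(T,C,S)=\Theta\Big(L\min\Big\{T\log d,\ C\log^2d,\ \sqrt{TS}\log^2d,\ \frac\kappa MS\log^2d\Big\}\Big).$$

*(ii) If $M\ge4\kappa\log\log d$, then $\ \mathcal R(T,C,S)=\Theta\big(L\log d\cdot\min\{T,C,S\}\big)$.*

*Remark 3.* In regime (i), additional queries do not improve the order of the path length bound. They divide the squared path length bound by a factor of order $M$, and no use of momentum or memory does better.

*Remark 4.* We do not determine the exact order for $\kappa/(100\log d)<M<4\kappa\log\log d$. Under the hypothesis of Theorem 5(b), our bounds there differ by a factor $O(\log d)$. We have not optimized the numerical constants or the exponent $1/100$.

## 4 RELATED WORKS

### 4.1 DYNAMIC REGRET OF ONLINE GRADIENT DESCENT

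Path length bounds originate with Zinkevich (2003). Yang et al. (2016) obtained $O(C_T)$ for smooth convex costs with interior minimizers by charging the loss to the decrease in squared distance. Lemma 2 adapts that idea to Bregman divergences. Zhang et al. (2017) introduced the squared path length. Zhao et al. (2018) reduced the number of queries needed for their bound to a constant, and Zhao & Zhang (2021) added a bound in the functional variation. All of these results are Euclidean.

Against arbitrary comparators of path length $P_T$, strongly convex costs admit regret $\tilde O(1+T^{1/3}P_T^{2/3})$ (Baby & Wang, 2022; Wang et al., 2026a;b). These guarantees concern a broader benchmark. They depend on a gradient bound and grow with the horizon.

### 4.2 DYNAMIC REGRET OF ONLINE MIRROR DESCENT

Hall & Willett (2015) gave an $O(\sqrt T(1+C_T))$ bound for Lipschitz convex costs. Besides the OMMD paper, the closest upper bound is that of Eshraghi & Liang (2022b). Under equation 2, they bound the regret against any comparator by its path length plus the functional or gradient variation of the costs. Those variations can be linear in $T$ even when the minimizer never moves. Against interior minimizers, Theorem 3 removes them and adds a squared path length bound. Zhang et al. (2026) use Jensen–Shannon path lengths, which are closely related to Hellinger ones, for portfolio selection against arbitrary comparators.

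### 4.3 LOWER BOUNDS UNDER RELATIVE SMOOTHNESS

Dragomir et al. (2022) ruled out offline acceleration for a specially constructed regularization function. Aguirre & Ostrovskii (2026) did so for the entropy, proving an $\Omega(L/N)$ error bound for deterministic methods with $N$ queries to a fixed convex function. Following Guzmán & Nemirovski (2015), they smooth a maximum of shifted affine functions, using the right Bregman–Moreau envelope.

We borrow this smoothing and the use of small shifts to order the pieces. Lemma 8 is a dual form of the envelope. Our additions are the nested random sets, the piece that fixes the exact minimizer of a strongly convex cost, the linking of consecutive phases, and the random penalties.

## 5 CONCLUSION

We have extended the dynamic regret guarantee of OMMD to every condition number, every query budget, and costs that are smooth only relative to the entropy. On the high-dimensional simplex, the algorithm is minimax optimal up to absolute constants for both small and large query budgets. The exact logarithmic factors for intermediate budgets remain open.

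## REFERENCES

- *On the Dynamic Regret of Online Multiple Mirror Descent.* Manuscript (the OMMD paper).
- J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
- D. Baby and Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. AISTATS, 2022.
- H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. Math. Oper. Res., 2017.
- R.-A. Dragomir, A. Taylor, A. d'Aspremont, and J. Bolte. Optimal complexity and certification of Bregman first-order methods. Math. Program., 2022.
- N. Eshraghi and B. Liang. Dynamic regret bounds without Lipschitz continuity: Online convex optimization with multiple mirror descent steps. ACC, 2022a.
- N. Eshraghi and B. Liang. Dynamic regret of online mirror descent for relatively smooth convex cost functions. arXiv:2202.12843, 2022b.
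- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.
- E. Hall and R. Willett. Online convex optimization in dynamic environments. IEEE J. Sel. Top. Signal Process., 2015.
- H. Lu, R. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim., 2018.
- A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro. Online optimization in dynamic environments: Improved regret rates for strongly convex problems. CDC, 2016.
- Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026a.
- Y.-H. Wang, P. Zhao, and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026b.
- T. Yang, L. Zhang, R. Jin, and J. Yi. Tracking slowly moving clairvoyant. ICML, 2016.
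- Y. Yang and A. Barron. An asymptotic property of model selection criteria. IEEE Trans. Inf. Theory, 1998.
- L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou. Improved dynamic regret for non-degenerate functions. NeurIPS, 2017.
- Y.-J. Zhang, Y.-X. Wang, P. Zhao, and K. Jamieson. Universal dynamic portfolios. arXiv:2609.34643, 2026.
- P. Zhao and L. Zhang. Improved analysis for dynamic regret of strongly convex and smooth functions. L4DC, 2021.
- Y. Zhao, E. Zhu, X. Liu, and J. Yin. Dynamic online gradient descent with improved query complexity. arXiv:1812.10186, 2018.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A ADDITIONAL DEFINITIONS

*Definition 3*: A function $f$ is $L$-smooth in the norm if $D_f(x,y)\le\frac L2\|x-y\|^2$ on $\mathcal X$. It is 1-strongly convex in the norm if $D_f(x,y)\ge\frac12\|x-y\|^2$ on $\mathcal X$.

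Logarithms are natural. Logarithms, powers, quotients, and inequalities of vectors are taken entrywise. For $B\subseteq[d]$, we write $x(B)=\sum_{i\in B}x_i$, and $\mathbf 1_B$ is the indicator vector of $B$. For the entropy,
$$\nabla r(x)=\log x,\qquad D_r(y,x)=\sum_i\Big(y_i\log\frac{y_i}{x_i}-y_i+x_i\Big)$$
on the whole positive orthant. We also use the three-point identity
$$\langle\nabla f(x)-\nabla f(z),y-z\rangle=D_f(y,z)+D_f(z,x)-D_f(y,x). \tag{4}$$

## B PROOF OF PROPOSITION 1

### B.1 KEY LEMMA

The following is a directional version of the classical Baillon–Haddad inequality.

**Lemma 7** *Let $f$ be convex and continuously differentiable on $\mathcal X$, and let $w$ be parallel to the affine hull of $\mathcal X$. Suppose that $Q$ is continuous on $\mathcal X$ and*
$$\langle\nabla f(y+sw)-\nabla f(y),w\rangle\le\int_0^sQ(y+s'w)\,ds'$$
*whenever $s>0$ and $y,y+sw\in\mathcal X$. Then, for $x,z\in\mathcal X$ and $g=\nabla f(x)-\nabla f(z)$,*
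$$\langle g,w\rangle^2\le\langle g,x-z\rangle\int_0^1Q\big((1-s)x+sz\big)\,ds.$$

*Proof.* By continuity, we may take $x$ and $z$ in the relative interior, and we work within the affine hull.

If $f$ is twice continuously differentiable, the hypothesis gives $w^\top\nabla^2f\,w\le Q$. The matrix $H=\int_0^1\nabla^2f((1-s)x+sz)\,ds$ is positive semidefinite, and $g=H(x-z)$. The claim follows from the Cauchy–Schwarz inequality for $H$.

In general, convolve $f$ and $Q$ with the same smooth probability density of small support. Convexity and the hypothesis are preserved near the segment $[x,z]$. Letting the support shrink proves the claim. □

### B.2 PROOF OF THE PROPOSITION

Fix $x,y,z\in\mathcal X$ and put
$$g=\nabla f(x)-\nabla f(z),\qquad W=\langle g,x-z\rangle\ge D_f(x,z),\qquad\beta=D_r(y,x).$$
Equation 4 gives $W\le\langle g,x-y\rangle+D_f(y,z)+D_f(z,x)$. Hence, for $\gamma\ge2$, (A3) follows from
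$$\langle g,x-y\rangle\le\tfrac12W+\tfrac\gamma2L\beta. \tag{5}$$

**Part (a).** Strong convexity of $r$ gives (A1). Lemma 7 with $w=x-y$ and $Q\equiv L\|w\|^2$ gives
$$\langle g,x-y\rangle\le\tfrac12W+\tfrac L2\|x-y\|^2,$$
which implies equation 5 with $\gamma=2$.

Applied to $r$, the lemma gives $|\langle\nabla r(x)-\nabla r(z),w\rangle|\le L_r\|x-z\|\|w\|$. Also, $2\sqrt{D_r(x,z)}\ge\sqrt2\|x-z\|$. Thus, at any $x\ne z$, the derivative of $\sqrt{D_r(\cdot,z)}$ in direction $w$ has magnitude at most $L_r\|w\|/\sqrt2$. Integrating along a segment gives $\mu=L_r^2$.

**Part (b), conditions (A1) and (A2).** Condition (A1) consists of the standard comparisons between the total variation, Hellinger, and Kullback–Leibler distances. The gradient of $D_r(\cdot,z)$ is $\log(x/z)$, whose entries lie in $[-\ell,\ell]$. This gives $K=\ell$.

For the second half of (A2), we use the elementary inequality (cf. Yang & Barron, 1998)
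$$s^2\le(2+\max\{s,0\})(s-1+e^{-s}).$$
For $s\le0$, it follows from the Taylor series. For $s\ge0$, the right side minus the left equals $s-2+(2+s)e^{-s}$. This vanishes at zero and has derivative $1-(1+s)e^{-s}\ge0$.

Take $s=\log(x_i/z_i)$, multiply by $x_i$, and sum. For all $x\in[\varepsilon,1]^d$, we obtain
$$\sum_ix_i\log^2(x_i/z_i)\le(2+\ell)D_r(x,z).$$
As a function of the vector $\sqrt x$, the quantity $\sqrt{D_r(x,z)}$ has squared gradient norm $\sum_ix_i\log^2(x_i/z_i)/D_r(x,z)$ at every $x\neq z$. It is therefore $\sqrt{2+\ell}$-Lipschitz on the box $[\sqrt\varepsilon,1]^d$.

**Part (b), condition (A3).** If $\beta>1/24$, then $D_f(x,z)\le L\ell\le24\ell L\beta$, and (A3) holds. Assume from now on that $\beta\le1/24$. We treat the coordinates that grow by a large factor separately. Define
$$I=\{i:y_i>4x_i\},\qquad\xi_i=\begin{cases}y_i-x_i,&i\in I,\\0,&i\notin I,\end{cases}\qquad\eta=\|\xi\|_1,\qquad p=\frac{x-\varepsilon\mathbf 1}{1-d\varepsilon}.$$
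Then $p$ is a probability vector with $p\le2x$. On $I$ we have $y_i-x_i\le3(\sqrt{y_i}-\sqrt{x_i})^2$, so $\eta\le3\beta\le1/8$.

The point
$$y'=x+4(\xi-\eta p)=\varepsilon\mathbf 1+(1-d\varepsilon-4\eta)p+4\xi$$
lies in $\mathcal X$, and $D_r(y',x)\le\ell\|y'-x\|_1\le24\ell\beta$. Equation 4 gives $\langle g,x-y'\rangle\le W+LD_r(y',x)$. Dividing by four,
$$\langle g,\eta p-\xi\rangle\le\tfrac14W+6\ell L\beta. \tag{6}$$

The remainder $w=x-y+\xi-\eta p$ has coordinate sum zero. Outside $I$ we have $(x_i-y_i)^2/x_i\le9(\sqrt{y_i}-\sqrt{x_i})^2$. Consequently,
$$\sum_i\frac{w_i^2}{x_i}\le18\beta+4\eta^2\le20\beta.$$
By equation 2, Lemma 7 applies with $Q(v)=L\sum_iw_i^2/v_i$. Since $z_i\ge\varepsilon x_i$,
$$\int_0^1\frac{ds}{(1-s)x_i+sz_i}\le\frac{\ell}{(1-\varepsilon)x_i}\le\frac{1+\ell}{x_i}.$$
It follows that
$$\langle g,w\rangle\le\sqrt{20(1+\ell)L\beta W}\le\tfrac14W+20(1+\ell)L\beta. \tag{7}$$
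Adding equations 6 and 7 gives equation 5 with $\gamma=52(1+\ell)$. □

## C PROOF OF LEMMA 2

The optimality condition for $x^+$, together with equation 4 for $r$, gives
$$2L\big(\Delta-D_r(x^+,x)\big)\ge\langle\nabla f(x),x^+-u\rangle.$$
Optimality of $u$ gives $\langle\nabla f(u),x^+-u\rangle\ge0$. By equation 4 for $f$, the right side above is thus at least $D_f(x^+,u)+D_f(u,x)-D_f(x^+,x)$. Using $D_f(x^+,x)\le LD_r(x^+,x)$, we obtain
$$2L\Delta\ge D_f(x^+,u)+D_f(u,x)+LD_r(x^+,x).$$
The first claim follows from $D_f(u,x)\ge\lambda D_r(u,x)$. The second follows from (A3) with $y=x^+$ and $z=u$. □

## D PROOF OF THEOREM 3

Put
$$a_t=\sqrt{D_r(x_t^*,x_t)},\qquad b_t=\sqrt{D_r(x_t^*,x_{t+1})},\qquad s_t=\rho(x_t^*,x_{t-1}^*),$$
so that $b_0=0$. Let $\Sigma=\sum_{t=1}^T(a_t^2-b_t^2)$. By Lemma 2, each of the $M$ steps contracts the divergence to the minimizer, and the first step pays for the loss. Thus
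$$b_t^2\le e^{-M/(2\kappa)}a_t^2,\qquad D_{f_t}(x_t,x_t^*)\le2\gamma L(a_t^2-b_t^2). \tag{8}$$
Set $\eta=M/(4\kappa)$. The first inequality gives $a_t^2-b_t^2\ge2\eta b_t^2$.

The two halves of (A2) give
$$a_t^2-b_{t-1}^2\le K\|x_t^*-x_{t-1}^*\|$$
and
$$a_t^2-b_{t-1}^2\le2\sqrt\mu\,b_{t-1}s_t+\mu s_t^2\le\eta b_{t-1}^2+(1+1/\eta)\mu s_t^2.$$
Note that $1+1/\eta\le4n$. Let $m_t$ be the $t$-th minimum in the statement of the theorem. Then
$$\Sigma\le\sum_{t=1}^T(a_t^2-b_{t-1}^2)\le\eta\sum_{t=1}^Tb_{t-1}^2+\sum_{t=1}^Tm_t\le\frac\Sigma2+\sum_{t=1}^Tm_t.$$
Hence $\Sigma\le2\sum_tm_t$, and equations 3 and 8 give the first bound.

For the second bound, sum the inequality
$$f_t(x_t)-f_t(x_t^*)\le\langle\nabla f_t(x_t),x_t-x_t^*\rangle-\frac\lambda2\|x_t-x_t^*\|^2\le\frac{\|\nabla f_t(x_t)\|_*^2}{2\lambda}.\qquad\square$$

## E PROOF OF THEOREM 4

We keep the notation of App. D. By equation 8 and (A2),
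$$e^{M/(4\kappa)}b_t\le a_t\le b_{t-1}+\sqrt\mu\,s_t.$$
Minkowski's inequality then gives $(\sum_tb_t^2)^{1/2}\le(\omega-1)\sqrt{S_T}$. By (A1) and the triangle inequality, $\rho(x_t,x_t^*)\le b_{t-1}+s_t$. Therefore
$$\sum_{t=1}^T\rho(x_t,x_t^*)^2\le\omega^2S_T.$$
Condition (A2) with $y=z=x_t^*$ gives $D_{f_t}(x_t,x_t^*)\le L\mu\rho(x_t,x_t^*)^2$, which proves the regret bound. The bound on $E_T$ follows from $\|x_t-x_t^*\|\le2\rho(x_t,x_t^*)$ and the Cauchy–Schwarz inequality. □

## F PROOF OF THEOREM 5

Throughout, $d$ exceeds a sufficiently large absolute constant. We draw the costs from a distribution that does not depend on the learner. It then suffices to bound the expected regret of every deterministic learner. For a probability vector $v$, define
$$U(v)=(1-2/d)\,v+2d^{-2}\mathbf 1,$$
which lies in the relative interior of $\mathcal X$.

### F.1 KEY LEMMAS

A *piece* is a pair $(c_j,A_j)\in\mathbb R\times\mathbb R^d_{>0}$. Its *score* at $w\in\mathbb R^d$ is
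$$\psi_j(w)=c_j+\langle A_j-\mathbf 1,w\rangle.$$
For a finite family $\mathcal F$ of pieces and a probability vector $\theta$ on $\mathcal F$, put $c_\theta=\sum_j\theta_jc_j$ and $A_\theta=\sum_j\theta_jA_j$. For $x\in\mathbb R^d_{>0}$, define
$$h_{\mathcal F}(x)=\max_\theta\big\{c_\theta+\langle x,\log A_\theta\rangle\big\}.$$

**Lemma 8** *A vector $\theta$ attains this maximum if and only if it is supported on pieces of largest score at $w=x/A_\theta$. The function $h_{\mathcal F}$ is continuously differentiable, with $\nabla h_{\mathcal F}(x)=\log A_\theta$ for any such $\theta$. Moreover, $0\le D_{h_{\mathcal F}}\le D_r$.*

*Proof.* The objective is concave in $\theta$, with partial derivatives $\psi_j(w)+\langle\mathbf 1,w\rangle$. This proves the first claim. It also shows that, for a maximizer $\theta$ and any $\theta'$,
$$c_{\theta'}-c_\theta+\langle A_{\theta'}-A_\theta,w\rangle\le0.$$
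Let $y\in\mathbb R^d_{>0}$. Apply $\log s\le s-1$ at $s=w_iA_{\theta',i}/y_i$, multiply by $y_i$, and sum. This gives
$$\langle y,\log A_{\theta'}-\log A_\theta\rangle\le D_r(y,x)+\langle A_{\theta'}-A_\theta,w\rangle.$$
Adding the two inequalities and maximizing over $\theta'$ proves the right half of
$$0\le h_{\mathcal F}(y)-h_{\mathcal F}(x)-\langle\log A_\theta,y-x\rangle\le D_r(y,x).$$
The left half holds because $\theta$ is a feasible choice at $y$. Hence $h_{\mathcal F}$ is convex and differentiable with the stated gradient, and therefore continuously differentiable. □

For the next lemma, assume $100\sigma\le\kappa\le d^{1/100}$ and set
$$J=\Big\lfloor\frac\kappa{100\sigma}\Big\rfloor,\qquad m=\Big\lfloor\frac\sigma{30}\Big\rfloor,\qquad N=Jm.$$
Then $\kappa/12000\le N\le d^{1/100}$, and $N\ge m$ tends to infinity with $d$.

**Lemma 9** *Let $P$ and $\tau$ be integers with $1\le P\le\tau\le N/(4M)$. There is a random block of $P\tau$ costs with the following properties.*

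1. *Every cost satisfies equation 2 and has its minimizer in the relative interior of $\mathcal X$.*
2. *The moves between minimizers within the block have path length at most $2P$ and squared path length at most $3$.*
3. *Every learner has expected regret at least $L\sigma\min\{\tau,\sigma\}P/240$ on the block.*

*Proof.* Divide the block into $P$ phases of $\tau$ rounds, and put
$$q=\min\Big\{\frac12,\frac\sigma{20\tau}\Big\}\ge\frac1N,\qquad\delta=\frac1{8J^2}.$$

**Step 1: Random sets.** For each phase and each $a\in[J]$, draw a chain
$$B_0^a\supseteq B_1^a\supseteq\cdots\supseteq B_m^a$$
of subsets of $[d]$. Each coordinate enters $B_0^a$ with probability $d^{-1/10}$. Each element of $B_{k-1}^a$ is kept in $B_k^a$ with probability $1/14$. For each round $t$, draw a set $Z_t$ that contains each coordinate with probability $q$. All these choices are independent. We omit the phase from the notation for the chains.

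Call a coordinate *$(p,a)$-good* if, in phase $p$, it belongs to $B_m^a$, to no $B_0^{a'}$ with $a'\ne a$, and to none of the sets $Z_t$. The probability of this is
$$d^{-1/10}\,14^{-m}\,(1-d^{-1/10})^{J-1}(1-q)^\tau\ge\tfrac12d^{-3/10},$$
because $14^{-m}\ge d^{-1/10}$ and $(1-q)^\tau\ge e^{-2q\tau}\ge d^{-1/10}$. For $p\in\{0,P+1\}$, call every coordinate good.

For $0\le p\le P$, let $i(p,a)$ be the smallest coordinate that is both $(p,a)$-good and $(p+1,a)$-good. Let $F_0$ be the event that some $i(p,a)$ does not exist. By independence across phases and coordinates,
$$\Pr(F_0)\le N^2\exp(-d^{2/5}/4). \tag{9}$$
On $F_0$, let every cost in the block be $LD_r(\cdot,\mathbf 1/d)$, so that properties 1 and 2 hold. Steps 2 and 3 define the costs outside $F_0$.

**Step 2: The path.** Let $v_p=\frac1J\sum_ae_{i(p,a)}$, where $e_i$ is the $i$-th basis vector. If $t$ is the $j$-th round of phase $p$, put
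$$u_t=\cos^2(\phi_j)\,U(v_{p-1})+\sin^2(\phi_j)\,U(v_p),\qquad\phi_j=\frac{\pi j}{2\tau}.$$
Each phase traverses a segment of $\ell_1$-length at most two.

The number $\sqrt{u_{t,i}}$ is the Euclidean norm of the vector $\big(\cos\phi_j\sqrt{U(v_{p-1})_i},\ \sin\phi_j\sqrt{U(v_p)_i}\big)$. By the reverse triangle inequality, each move has squared Hellinger length at most
$$(\cos\phi_j-\cos\phi_{j-1})^2+(\sin\phi_j-\sin\phi_{j-1})^2\le\frac{\pi^2}{4\tau^2}.$$
This includes the first move of a phase, since the previous phase ends at $U(v_{p-1})$. As $P\le\tau$, the path $(u_t)$ obeys the bounds in property 2.

Both $i(p-1,a)$ and $i(p,a)$ are $(p,a)$-good. Hence the sets of the current phase satisfy
$$u_t(B_m^a)\ge\frac{1-2/d}J,\qquad u_t(B_0^a\setminus B_m^a)\le\frac2d,\qquad u_t(Z_t)\le\frac2d. \tag{10}$$

**Step 3: The costs.** The family $\mathcal F_t$ contains $N$ *chain pieces*, indexed by $(a,k)\in[J]\times[m]$:
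$$c_{a,k}=c_a:=\frac1{4J}-a\delta,\qquad A_{a,k}=\mathbf 1+\tfrac12\mathbf 1_{B_{k-1}^a\setminus B_k^a}-\tfrac12\mathbf 1_{B_k^a}.$$
It also contains one *target piece*, with $c_*=0$ and $A_*=u_t^{-3/\kappa}$. Since $6\sigma/\kappa\le0.06/J$, we have
$$\frac1{8J}\le c_a\le\frac1{4J},\qquad1\le A_{*,i}\le e^{6\sigma/\kappa}\le1+\frac1{16J}. \tag{11}$$
Define the convex, continuously differentiable penalty
$$\chi(s)=\begin{cases}0,&s\le2/d,\\ s\log(sd/2)-s+2/d,&s>2/d,\end{cases}$$
and set
$$f_t(x)=\lambda r(x)+\frac L3h_{\mathcal F_t}(x)+\frac L3\chi\big(x(Z_t)\big). \tag{12}$$

The function $s\log s-\chi(s)$ is convex. Together with the log-sum inequality, this shows that the Bregman divergence of $x\mapsto\chi(x(Z_t))$ lies between $0$ and $D_r$. By Lemma 8 and $\lambda\le L/3$, the cost $f_t$ satisfies equation 2.

We claim that $u_t$ minimizes $f_t$. Let $w=u_t/A_*$, so that $\frac{16}{17}u_t\le w\le u_t$. Equations 10 and 11, with $J\le d^{1/100}$, give
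$$\psi_{a,k}(w)\le\frac1{4J}+\frac1d-\frac8{17}\cdot\frac{1-2/d}J\le0\le\psi_*(w).$$
By Lemma 8, it is optimal at $u_t$ to put all the weight on the target piece. Hence
$$\frac L3\nabla h_{\mathcal F_t}(u_t)=-\lambda\log u_t=-\lambda\nabla r(u_t).$$
So $u_t$ minimizes the sum of the first two terms in equation 12. The third term is nonnegative and vanishes at $u_t$ by equation 10. This proves properties 1 and 2, and it gives
$$f_t(x)-f_t(u_t)\ge\frac L3\chi\big(x(Z_t)\big),\qquad\forall x\in\mathcal X. \tag{13}$$

**Step 4: A simulated oracle.** Fix a deterministic learner, extended arbitrarily to all sequences of answers. We run it against a simulator that uses only the sets of Step 1 and never uses the points $u_t$. The simulation is defined on $F_0$ as well.

In each phase, list the chain pieces in lexicographic order. To *expose* the piece $(a,k)$ means to reveal $B_k^a$, after first revealing $B_0^a$ if $k=1$. Given a query $x$, the simulator exposes new pieces in order until it has exposed one that satisfies
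$$x(B_k^a)\le x(B_{k-1}^a)/7. \tag{14}$$
We call such an exposure a *success*. The simulator then returns the value and gradient at $x$ of equation 12, with $\mathcal F_t$ replaced by the family $\mathcal E$ of pieces exposed so far in the phase.

Let $F_1$ be the event that, for some query, the list runs out before a success. In that case, the simulator answers this query and all later ones with zeros.

Condition on everything revealed before $B_k^a$. Then $x$ and $B_{k-1}^a$ are fixed, and $x(B_k^a)$ has mean $x(B_{k-1}^a)/14$. By Markov's inequality, each exposure succeeds with conditional probability at least $1/2$. If a phase has fewer than $N$ exposures, pad its sequence with successes. The list can run out only if fewer than $\tau M\le N/4$ of these $N$ trials succeed. The Azuma–Hoeffding inequality and a union bound over phases give
$$\Pr(F_1)\le Ne^{-N/8}. \tag{15}$$

Let $F_2$ be the event that some simulated query $x$ satisfies $x(B_0^a)>\delta$ for a chain of the current phase that was entirely unexposed when the query was made. Given the history, such a chain has its original distribution. Markov's inequality bounds the probability for one query and one chain by $8J^2d^{-1/10}$. There are at most $N^2$ queries in the block and at most $N$ chains per phase, so
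$$\Pr(F_2)\le8N^5d^{-1/10}. \tag{16}$$

Let $F=F_0\cup F_1\cup F_2$. Since $m\le N\le d^{1/100}$, equations 9, 15, and 16 show that $N\Pr(F)\to0$ as $d\to\infty$, uniformly in the other parameters. Thus
$$\Pr(F)\le\frac1{4N}\le\frac q4. \tag{17}$$

**Step 5: The simulation is exact outside $F$.** Consider a query $x$ and its successful piece $(a,k)$. Let $\theta$ be a maximizer for $h_{\mathcal E}(x)$, and let $w=x/A_\theta$. The entries of $A_\theta$ lie in $[\frac12,\frac32]$, so $\frac23x\le w\le2x$. By equation 14,
$$w(B_{k-1}^a\setminus B_k^a)\ge\tfrac23\cdot6\,x(B_k^a)\ge2w(B_k^a).$$
Therefore $\psi_{a,k}(w)\ge c_a+\frac12w(B_k^a)$. No piece outside $\mathcal E$ has a larger score:

- For $k'>k$, the inclusion $B_{k'-1}^a\subseteq B_k^a$ gives $\psi_{a,k'}(w)\le c_a+\frac12w(B_k^a)$.
- For $a'>a$ and any $k'$, we have $\psi_{a',k'}(w)\le c_a-\delta+x(B_0^{a'})\le c_a$, because $F_2$ does not occur.
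- For the target piece, equation 11 gives $\psi_*(w)\le\frac2{16J}\le c_a$.

By Lemma 8, the vector $\theta$, extended by zeros, is also a maximizer for $h_{\mathcal F_t}(x)$. The simulated value and gradient are thus the true ones. By induction over the queries, outside $F$ the true decisions $x_t$ equal the simulated decisions $\tilde x_t$.

**Step 6: The regret.** The decision $\tilde x_t$ depends only on the chains and on the sets $Z_s$ with $s<t$. It is therefore independent of $Z_t$, and $\mathbb E\,\tilde x_t(Z_t)=q$. Jensen's inequality and $q\ge d^{-1/100}$ give
$$\mathbb E\,\chi\big(\tilde x_t(Z_t)\big)\ge\chi(q)\ge q\big(\log(qd/2)-1\big)\ge q\sigma/2.$$
On $[0,1]$ we have $0\le\chi\le\sigma$, and the regret of a round is never negative. By equations 13 and 17, the expected regret of each round is at least
$$\frac L3\Big(\frac{q\sigma}2-\sigma\Pr(F)\Big)\ge\frac{Lq\sigma}{12}.$$
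Summing over the $P\tau$ rounds and using $q\tau\ge\min\{\tau,\sigma\}/20$ proves property 3. □

### F.2 PROOF OF THE THEOREM

A single move in the simplex adds at most two to each of $C_T$ and $S_T$. A sequence shorter than $T$ can be completed by repeating its last cost. This adds no movement and does not reduce the regret.

**Part (a).** For $\min\{T,\lfloor C/2\rfloor,\lfloor S/2\rfloor\}$ rounds, take $f_t=LD_r(\cdot,U(e_{i_t}))$, where the indices $i_t$ are independent and uniform in $[d]$. These costs satisfy equation 2 and both budgets. Since $x_t$ is independent of $i_t$,
$$\mathbb E\,D_r\big(x_t,U(e_{i_t})\big)\ge-\sigma+(1-1/d)\log(d^2/2)\ge\sigma/2.$$
Summing over these rounds proves (a).

**Part (b).** If $4M>N$, then $n\le48001$, and (b) follows from (a) with a smaller constant. Assume therefore that $4M\le N$, and fix an integer $1\le\tau\le\min\{T,N/(4M)\}$. Let
$$\bar P=\min\big\{\lfloor T/\tau\rfloor,\ \lfloor C/4\rfloor,\ \tau\lfloor S/5\rfloor\big\}\ge\tfrac1{10}\min\{T/\tau,\ C,\ \tau S\}.$$
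Concatenate $\lceil\bar P/\tau\rceil$ independent blocks from Lemma 9, with $\bar P$ phases in total. Counting the move into each block, we have
$$C_T\le4\bar P\le C,\qquad S_T\le5\lceil\bar P/\tau\rceil\le S.$$
Lemma 9 applies to each block conditionally on the earlier ones. Hence
$$\mathcal R(T,C,S)\ge\frac{L\sigma}{2400}\,\Phi(\tau),\qquad\Phi(\tau):=\min\{\tau,\sigma\}\cdot\min\{T/\tau,\ C,\ \tau S\}. \tag{18}$$

It remains to choose the phase length. Set
$$\tau_0=\min\big\{n,\ T,\ \max\{\sigma,\sqrt{T/S}\}\big\},\qquad\tau=\big\lfloor\min\{\tau_0,\ N/(4M)\}\big\rfloor\ge1.$$
Since $N/(4M)\ge n/96000$, we have $\tau_0/192000\le\tau\le\tau_0$. Also, $\Phi(\tau)\ge(\tau/\tau_0)^2\Phi(\tau_0)$. It therefore suffices to bound $\Phi(\tau_0)$.

- If $\tau_0<\sigma$, then $\tau_0$ equals $T$ or $n$, and $\Phi(\tau_0)=\min\{T,\tau_0C,\tau_0^2S\}$. This equals $T$ in the first case and is at least $\min\{T,n\Psi\}$ in the second.
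- If $\tau_0\ge\sigma$, we use $T/\tau_0\ge\min\{T/\sigma,\sqrt{TS}\}$ and $\tau_0S\ge\min\{nS,\sqrt{TS}\}$. These give $\Phi(\tau_0)\ge\min\{T,\sigma\Psi\}$.

In both cases, $\Phi(\tau_0)\ge\min\{T,\min(n,\sigma)\Psi\}$. Substituting into equation 18 proves (b). □
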